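# A SHORT PROOF OF THE UNIQUENESS OF THE OPTIMUM RANDOM INCIDENCE DESIGN FOR OBJECTS WITH HETEROGENEOUS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruno, Sun, and Torney studied nonadaptive group testing of objects divided into parts, each holding a known, nonzero number of positives and of negatives. Every object joins each of $v$ error-free tests independently, with a probability determined by its part. Their main theorem says that the expected number of unresolved negatives has exactly one candidate-minimum stationary point and attains its global minimum there. We give a short proof, for every $v\ge1$ and including optima on the boundary. A tangent-line bound and the inequality of arithmetic and geometric means show that any candidate is strictly better than every other point. As a consequence, when the parts and their numbers of positives are fixed, the asymptotic series in $v^{-1}$ for the optimum probabilities converges to them for all sufficiently large $v$.

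**Key words.** group testing, random incidence design, global optimization, arithmetic and geometric means, convergent power series

**AMS subject classifications.** 26D15, 41A60, 62K05, 90C26

## 1. Introduction

A group test examines several objects at once and reports whether at least one of them is *positive*. A negative report clears every member of the group. For example, one assay of a pool of DNA clones can show that none of them carries a given sequence. When the groups must be chosen in advance, the designer faces a conflict. An object placed in many groups is easily cleared if it is negative, but it spoils all of those groups if it is positive. The best compromise should depend on the object's prior probability.

Bruno, Sun, and Torney [3] determined this compromise for *random incidence designs*, now usually called Bernoulli designs [1]. They divided the objects into parts with known numbers of positives and minimized the expected number of negatives left uncleared, a criterion used earlier for clone libraries [2]. This function is in general not convex. Nevertheless, their Theorem 1 asserts that the first-order conditions single out one design, the global optimum. Their proof treats a multiplier as a parameter, determines the signs of two determinants of arbitrary order, and follows the resulting differential equations across faces of the unit cube. It concludes with the uniqueness theorem for initial value problems. We know of no other proof. Later work on unequal priors has addressed different questions, such as the number of tests required [8] and the numerical optimization of test matrices [11].

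The proof given here compares a solution of the first-order conditions directly with an arbitrary competitor. The comparison reduces to the following form of the inequality of arithmetic and geometric means [5]: *finitely many nonnegative numbers with mean one have product less than one, unless all of them equal one.* No determinants or differential equations are needed, and no result of [3] is assumed.

Several ingredients are borrowed. The model, most of the notation, equations (1)–(4), and the compactness argument for existence come from [3]. Tangent-line bounds are the classical way to show that first-order conditions suffice [7], and certifying an optimum by the inequality of the means is the principle of geometric programming [4]. The closest geometric precedent known to us is the rate region of the collision channel [9], whose tangent hyperplanes were studied in [10] and, more generally, in [12]. Our contribution is Lemma 1 and its use in the comparison (7).

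Section 2 states the problem, and section 3 contains the whole proof. Section 4 applies the theorem to recover the expansion found in [3] and to prove that it converges for sufficiently large $v$, a point left open there.

## 2. The model, the design, and the criterion

The objects are partitioned into $L\ge1$ parts. Part $l$ has $n_l$ objects, of which a uniformly chosen subset of size $j_l$ is positive. As in [3], we assume $0<j_l<n_l$, and we write

$$A_l=\frac{n_l-j_l}{j_l},\qquad j_T=\sum_{l=1}^L j_l .$$

There are $v\ge1$ error-free tests. Each object of part $l$ enters each test with probability $r_l$, all choices being independent. A design is therefore specified by a point $\mathbf r$ of the cube $\mathcal C_L=[0,1]^L$. Whichever objects are positive, a test contains none of them with probability

$$R=R(\mathbf r)=\prod_{l=1}^L(1-r_l)^{j_l}.$$

A negative object is *unresolved* if it belongs to no negative test. The tests clear a given negative of part $l$ independently, each with probability $Rr_l$. Hence the number $\tilde N$ of unresolved negatives has expectation

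$$F(\mathbf r)=\mathbb E(\tilde N)=\sum_{l=1}^L j_lA_l(1-Rr_l)^v. \tag{1}$$

The problem is to minimize the polynomial $F$ on $\mathcal C_L$.

## 3. The unique minimum point, $\mathbf r^*$, of $\mathbb E(\tilde N)$

Two lemmas precede the theorem. The first is the inequality on which the proof rests, and the second restates the first-order conditions in a convenient form. Let $\mathcal H$ be the set of points of $[0,1)^L$ satisfying

$$\sum_{l=1}^L\frac{j_lr_l}{1-r_l}=1. \tag{2}$$

**LEMMA 1.** *If $\mathbf r\in\mathcal H$, $\mathbf s\in\mathcal C_L$, and $\mathbf s\neq\mathbf r$, then*

$$R(\mathbf s)\sum_{l=1}^L\frac{j_ls_l}{1-r_l}<R(\mathbf r).$$

*Proof.* Let $t$ denote the sum on the left, and put $u_l=(1-s_l)/(1-r_l)$. By (2),

$$t+\sum_{l=1}^L j_lu_l=\sum_{l=1}^L\frac{j_l}{1-r_l}=j_T+1 .$$

List $t$ once and each $u_l$ exactly $j_l$ times. These $j_T+1$ nonnegative numbers have mean one, and some $u_l$ differs from one. Their product, which is $tR(\mathbf s)/R(\mathbf r)$, is therefore less than one. $\square$

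For $\mathbf r\in[0,1)^L$, define

$$g_k=A_k(1-r_k)(1-Rr_k)^{v-1}>0,\qquad 1\le k\le L, \tag{3}$$

and

$$\Lambda=\sum_{l=1}^L A_lj_lr_l(1-Rr_l)^{v-1}=\sum_{l=1}^L\frac{j_lr_l}{1-r_l}\,g_l . \tag{4}$$

Since $\partial R/\partial r_k=-Rj_k/(1-r_k)$, differentiation of (1) gives

$$\frac{\partial F}{\partial r_k}=\frac{vRj_k}{1-r_k}\,(\Lambda-g_k). \tag{5}$$

**DEFINITION** [3]. A *candidate-minimum stationary point*, or *candidate* for short, is a point $\mathbf r\in\mathcal H$ such that, for each $k$, we have $g_k=\Lambda$ if $\Lambda<A_k$, and $r_k=0$ otherwise.

**LEMMA 2.** *A point $\mathbf r\in[0,1)^L$ is a candidate if and only if*

$$g_k\le\Lambda\ \text{ for every }k,\ \text{ with equality whenever } r_k>0. \tag{6}$$

*Proof.* If $r_k=0$, then $g_k=A_k$, so the requirement that the definition places on the index $k$ is equivalent to $g_k\le\Lambda$. If $r_k>0$, then $g_k<A_k$, so the requirement is equivalent to $g_k=\Lambda$. It remains to check that (6) implies (2). Under (6), equation (4) reads $\Lambda=\Lambda\sum_l j_lr_l/(1-r_l)$, and we may divide by $\Lambda\ge g_1>0$. $\square$

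We can now prove the theorem of Bruno, Sun, and Torney.

**THEOREM 1.** *Let $v\ge1$ and $0<j_l<n_l$ for $1\le l\le L$. Then $F=\mathbb E(\tilde N)$ has exactly one candidate-minimum stationary point $\mathbf r^*$, and $F(\mathbf s)>F(\mathbf r^*)$ for every other point $\mathbf s$ of $\mathcal C_L$.*

*Proof.* By compactness, $F$ attains its minimum at some $\mathbf r\in\mathcal C_L$. No $r_k$ equals one, for otherwise $R=0$ and $F(\mathbf r)=\sum_l j_lA_l>F(\frac12,\dots,\frac12)$. Thus each $\partial F/\partial r_k$ is nonnegative at $\mathbf r$, and vanishes if $r_k>0$. By (5), this is condition (6), so a candidate exists.

Now let $\mathbf r$ be any candidate and $\mathbf s$ any other point of $\mathcal C_L$. Write $R=R(\mathbf r)$ and $S=R(\mathbf s)$. The function $(1-x)^v$ is convex on $[0,1]$, so it lies above its tangent at $Rr_l$:

$$(1-Ss_l)^v-(1-Rr_l)^v\ge v(1-Rr_l)^{v-1}(Rr_l-Ss_l).$$

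Multiply by $j_lA_l$ and sum over $l$. Using first (3) and (4), then $0<g_l\le\Lambda$, and finally Lemma 1, we obtain

$$F(\mathbf s)-F(\mathbf r)\ \ge\ v\left(R\Lambda-S\sum_{l=1}^L\frac{j_ls_l}{1-r_l}\,g_l\right)\ \ge\ v\Lambda\left(R-S\sum_{l=1}^L\frac{j_ls_l}{1-r_l}\right)\ >\ 0. \tag{7}$$

Every candidate is thus strictly better than all other points of the cube. In particular, there cannot be two candidates. $\square$

The ordering of the optimum probabilities, also due to [3], follows at once.

**COROLLARY 1.** *If $A_k\le A_l$, then $r_k^*\le r_l^*$. Moreover, $r_l^*\le 1/(1+j_l)$ for every $l$.*

*Proof.* Put $R=R(\mathbf r^*)$. The function $(1-x)(1-Rx)^{v-1}$ is positive and strictly decreasing on $[0,1)$. If $A_k\le A_l$ and $r_k^*>r_l^*$, then (6) would give $\Lambda=g_k<g_l\le\Lambda$. The upper bound holds because each term of (2) is at most one. $\square$

## 4. A convergent power series for $\mathbf r^*$

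By Theorem 1, any solution of (6) is the optimum, however it was found. To describe $\mathbf r^*$ for large $v$, it therefore suffices to construct one solution. In this section $L$ and all $j_l$ and $n_l$ are fixed, and

$$\hat r=\frac1{1+j_T},\qquad \hat R=(1-\hat r)^{j_T},\qquad \hat B=\frac{1-\hat R\hat r}{\hat R}.$$

We use the analytic implicit function theorem [6]. *Suppose that an $\mathbb R^d$-valued function $G(z,\epsilon)$ is real analytic near $(z_0,0)\in\mathbb R^d\times\mathbb R$, vanishes at that point, and has an invertible Jacobian with respect to $z$ there. Then near $\epsilon=0$ there is a real analytic function $z(\epsilon)$ with $z(0)=z_0$ and $G(z(\epsilon),\epsilon)=0$.*

**THEOREM 2.** *There are a number $v_0$ and coefficients $r_l^{(m)}$, depending only on the fixed parameters, such that for every integer $v\ge v_0$,*

$$r_l^*=\hat r+\sum_{m=1}^\infty\frac{r_l^{(m)}}{v^m},\qquad 1\le l\le L,$$

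*where the series converges.*

*Proof.* Consider (2) together with the $L$ equations

$$\epsilon\log\{A_l(1-r_l)\}+(1-\epsilon)\log(1-Rr_l)=\mu,\qquad 1\le l\le L, \tag{8}$$

in the unknowns $(\mathbf r,\mu)$. For $\epsilon=1/v$, equation (8) says that $g_l^{1/v}=e^{\mu}$. (Taking a root in this way is adapted from [3].) For $\epsilon=0$, the system has the solution $r_1=\dots=r_L=\hat r$, $\mu=\log(1-\hat R\hat r)$, near which it is analytic.

Let $(\mathbf h,\eta)$ lie in the kernel of the Jacobian at this solution. Linearizing (2) gives $\sum_l j_lh_l=0$, so the derivative of $R$ in the direction $\mathbf h$ is zero. Linearizing (8) then gives $h_l=-\hat B\eta$ for every $l$. These relations force $\eta=0$ and $\mathbf h=0$. The Jacobian is therefore invertible, and the solution extends to an analytic family $(\mathbf r(\epsilon),\mu(\epsilon))$.

For large $v$, the point $\mathbf r(1/v)$ is given by the Taylor series of this family at zero and lies in $(0,1)^L$. At this point all $g_l$ are equal, and by (2) and (4) their common value is $\Lambda$. Lemma 2 and Theorem 1 show that $\mathbf r(1/v)=\mathbf r^*$. $\square$

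**THEOREM 3.** *The first two coefficients in Theorem 2 are*

$$r_l^{(1)}=\hat B\log\frac{A_l}{C^{(1)}},\qquad r_l^{(2)}=C^{(2)}-\frac{(r_l^{(1)})^2}{2\hat B}-\frac{1-\hat R}{\hat R(1-\hat r)}\,r_l^{(1)},$$

*where*

$$C^{(1)}=\prod_{l=1}^L A_l^{j_l/j_T},\qquad C^{(2)}=\frac1{j_T}\left(\frac1{2\hat B}-\frac1{1-\hat r}\right)\sum_{l=1}^L j_l\,(r_l^{(1)})^2 .$$

*Proof.* Write $r_l(\epsilon)=\hat r+a_l\epsilon+b_l\epsilon^2+O(\epsilon^3)$. The coefficients of $\epsilon$ and $\epsilon^2$ in (2) give

$$\sum_{l=1}^L j_la_l=0,\qquad \sum_{l=1}^L j_lb_l=-\frac1{1-\hat r}\sum_{l=1}^L j_la_l^2. \tag{9}$$

In particular $R=\hat R+O(\epsilon^2)$. Hence, for some $D$ independent of $l$,

$$\log(1-Rr_l)=\log(1-\hat R\hat r)-\frac{a_l}{\hat B}\,\epsilon-\left(\frac{b_l}{\hat B}+\frac{a_l^2}{2\hat B^2}+D\right)\epsilon^2+O(\epsilon^3).$$

The coefficients of $\epsilon$ and $\epsilon^2$ in (8) now show that neither

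$$a_l-\hat B\log A_l\qquad\text{nor}\qquad b_l+\frac{a_l^2}{2\hat B}+\left(\frac{\hat B}{1-\hat r}-1\right)a_l$$

depends on $l$. Each quantity therefore equals its average with weights $j_l/j_T$. By (9), these averages are $-\hat B\log C^{(1)}$ and $C^{(2)}$, respectively. The formulas follow, because $\hat B/(1-\hat r)-1=(1-\hat R)/\{\hat R(1-\hat r)\}$. $\square$

These coefficients agree with those of [3]. Together, the two theorems of this section contain Theorems 2–5 of that paper, with convergence added.

## 5. Discussion

When $j_T\ge2$, the function $F$ is not convex, since its gradient vanishes at the maximum point $(1,\dots,1)$. It is, however, a convex function of the clearing probabilities $x_l=Rr_l$. Lemma 1 supplies the remaining information. For each $\mathbf r\in\mathcal H$, all attainable vectors $\mathbf x$ lie in the half-space

$$\sum_{l=1}^L\frac{j_lx_l}{1-r_l}\le R(\mathbf r),$$

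and only the design $\mathbf r$ reaches its boundary. This one observation replaces the determinant calculations and the continuation argument of [3]. The faces of the cube need no separate treatment in (7), because a vanishing coordinate only weakens $g_l=\Lambda$ to $g_l\le\Lambda$.

The collision channel behaves differently. Its rates $r_l\prod_{k\ne l}(1-r_k)$ lack a factor $1-r_l$, and it is the *unattainable* part of the nonnegative orthant that is convex [10]. In the present model a negative object is also obscured by the positives of its own part, and the hyperplanes bound the attainable set instead.

The integrality of the $j_l$ is inessential to the minimization. For arbitrary positive real $j_l$ and $A_l$, Lemma 1 follows from the weighted inequality of the means [5], with weight $1/(1+j_T)$ on $t$ and $j_l/(1+j_T)$ on $u_l$. The other proofs are unchanged. The results thus hold for the function (1) when expected numbers of positives are substituted for the $j_l$, as suggested in [3] for clone libraries.

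Two limitations remain. After that substitution, (1) is in general no longer the expected number of unresolved negatives, so our results do not settle the model with independently positive objects. Also, the proof of Theorem 2 gives no explicit value of $v_0$, and it would be useful to know whether the series converges for the numbers of tests used in practice.
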